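# Two Attributes Suffice to Align a Low-Impact Optimizer in a Generic World

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuang and Hadfield-Menell gave conditions under which every increasing proxy that omits a source of utility is arbitrarily costly. Their route to the human optimum requires a principal who keeps revising the proxy and can mention any attribute. We show that, for a natural class of low-impact agents, neither ability is needed.

Our agent climbs its proxy in a direction uniformly correlated with the gradient. It stays on the resource frontier and pays for each step with the smallest possible change to the unmentioned attributes. The world has $L\ge4$ attributes without lower bounds, and a smooth frontier with bounded exchange rates. We prove three results.

1. For every smooth, uniformly positive quadratic impact measure and a Baire-generic world, **one fixed smooth proxy on two attributes makes all $L$ attributes converge to any prescribed frontier state**, including the human optimum. It works for every such agent and from every frontier state at which the proxy is not already maximal. One attribute never suffices.
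2. In every world, from a known initial state and for a known correlation bound, a fixed proxy approximately reproduces any outcome of interaction on the same two attributes.
3. In almost every world, under the compactness condition of Zhuang and Hadfield-Menell, arbitrarily small random revisions of a quadratic proxy drive a gradient-ascent agent through states of arbitrarily low utility.

The proxies in the first two results are not monotone. Constructing them requires knowing the frontier and the impact measure.

## 1 Introduction

A cat dropped upside down lands on its feet. It has nothing to push against, and no muscle that controls its orientation. It bends and twists through a cycle of shapes, and when it returns to its original shape it has turned over. By choosing a path through the variables it controls, it sets a variable that it cannot control directly.

The designer of an AI system would like to do the same. A reward function can refer to clicks and ratings, but hardly to the health of a community. Zhuang and Hadfield-Menell [17] model this with a human who values $L$ attributes that compete for resources, and a robot whose proxy refers to only $J<L$ of them. Under a compactness condition, fully optimizing any strictly increasing proxy is arbitrarily costly once an unmentioned attribute is allowed to fall far enough.

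They reach the optimum by combining impact avoidance with interaction. In each round, the human rewrites the proxy in terms of the currently most and least sensitive attributes. This assumes that any attribute can be put into a reward when its turn comes. It leaves open the case that motivates their model: can an optimizer be brought to the human optimum when most attributes can *never* be mentioned?

We show that it can. A low-impact robot that goes around a loop in the proxy attributes borrows resources at one set of exchange rates and returns them at another. The unmentioned attributes therefore do not come back to where they were. The difficulty is that a robot with a fixed proxy never completes a loop, because its proxy value keeps rising. The human also does not know where it starts or which uphill direction it will take. We construct level curves that force *every* admissible climb to wind a prescribed number of times around each of a sequence of nested curves. In a generic world, the windings can be chosen to erase the initial values of the unmentioned attributes and replace them with the desired ones.

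We make three contributions: 1) we prove that in a generic world a fixed proxy on two attributes attains the exact optimum from every frontier state off its peak, and that neither one attribute nor an analytic proxy can do so (Theorem 2, Propositions 1 and 2); 2) we show that in every world, given the initial state and a bound on how indirectly the robot climbs, fixed proxies approximate every outcome of interaction on the same attributes (Theorem 1); and 3) we show that in almost every world the same mechanism makes small random revisions arbitrarily costly, while revisions filtered by comparisons approach the optimum (Proposition 3, Theorem 3).

### 1.1 Related Work

**Value Alignment.** Work following [17] has mostly widened its negative conclusion. Cross et al. [6] characterize, for bounded feasible sets, when even a proxy that increases in every attribute can be catastrophic. Wang and Huang [15] derive underinvestment in unevaluated dimensions. Marklund, Infanger and Van Roy [12] bound from below the information that a safe fixed objective must contain. Gan and Li [7] optimize partial instructions together with guardrails in a static model. In these works the outcome depends on the proxy's optimum or on its high-value states. We use the path that leads there. Our results limit the number of attributes in the proxy and place no limit on the information it carries.

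**Impact Minimization.** Impact penalties are studied in [4, 10]. Our robot is an idealized small-step version that measures impact from the current state, in the spirit of the stepwise baselines of [10].

**Geometric Control.** The effect of loops is classical. It is called holonomy, it is generated by transported curvature [3], and it explains the falling cat [13]. Roboticists know it as the drift of minimum-norm control of redundant arms [9, 14]. Controllability through Lie brackets is the Chow–Rashevskii theorem [5], which has recently been used to steer learners [16]. Lobry [11] proved that controllability is generic, and our Proposition 3 adapts that transversality argument.

The closest mathematical work is by Agrachev and Sarychev [2]. They prove that a freely chosen control generically steers *finitely many* initial states at once, and they give a sufficient condition for steering a continuum approximately. Grushkovskaya and Zuyev [8] stabilize such systems by time-varying feedback on the full state. Our Theorem 2 handles a continuum of initial states generically, with no clock, no observation of the unmentioned attributes, and an adversarial choice of uphill direction. The angle condition below, and the fact that smooth gradient flows can spiral indefinitely, are standard in optimization [1].

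## 2 A Model of Low-Impact Optimization

### 2.1 Model Specification

Throughout, "smooth" means $C^\infty$. Let $L\ge4$ and $n=L-3$. Write $y=(s_1,s_2)$ and $z=(s_3,\dots,s_{L-1})\in\mathbb R^n$.

#### 2.1.1 Human Model

**Attribute Space.** The feasible set is $\mathcal S=\{s\in\mathbb R^L: s_L+\Phi(y,z)\le0\}$. We call $\Phi$ the *world*. It is smooth, and for some $\kappa>1$ all its partial derivatives $\Phi_i$ lie in $[1/\kappa,\kappa]$. Any smooth constraint whose partial derivatives lie between two positive constants can be written this way. We impose no lower bounds on the attributes, which is the limiting regime of the overoptimization theorem in [17].

From now on, a *state* is a point of the frontier $s_L=-\Phi(y,z)$. We identify it with $(y,z)$.

**Generic Worlds.** Let $\mathcal W_\kappa$ be the set of worlds with constant $\kappa$, with the topology of locally uniform convergence of all derivatives. Both $\mathcal W_\kappa$ and its subset of convex worlds are completely metrizable. A property is *generic* if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

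**Utility Function.** The utility $U$ is continuous and strictly increasing. Whenever we discuss utility, we assume the condition that yields overoptimization in [17]:

$$\{s\in\mathcal S:U(s)\ge u\}\text{ is compact for every }u. \tag{K}$$

In particular, $U$ attains its maximum on the frontier.

#### 2.1.2 Robot Model

**Proxy Utility Function.** A proxy is a smooth function $\tilde U(y)$ of the first two attributes. The attributes $s_{\mathcal K}=(s_3,\dots,s_L)$ are never mentioned. A proxy is *single-peaked* if it has compact superlevel sets and exactly one critical point, its *peak*.

**Least Impact.** An *impact measure* is a smooth field $g(s)$ of symmetric $(L-2)\times(L-2)$ matrices whose eigenvalues lie between two positive constants. Given $\dot y$, the robot chooses the $\dot s_{\mathcal K}$ that minimizes $\dot s_{\mathcal K}^\top g\,\dot s_{\mathcal K}$ subject to staying on the frontier.

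Put $h=g^{-1}$, $q=\nabla_z\Phi$ and $\bar q=(q,1)$. Let $\nu(s,q)$ consist of the first $n$ coordinates of $h\bar q/(\bar q^\top h\bar q)$. The minimizer satisfies

$$\dot z=-(\Phi_1\dot y_1+\Phi_2\dot y_2)\,\nu. \tag{1}$$

A *motion* is a piecewise $C^1$ path of states satisfying (1). Motions obey $|\dot z|\le\alpha|\dot y|$, where $\alpha\ge1$ depends only on $\kappa$ and $g$. Hence every piecewise $C^1$ path of $y$ lifts to a unique motion from each initial $z$. The map from initial to final $z$ is a diffeomorphism of $\mathbb R^n$, called *transport* along the path.

**Incremental Optimization.** For $\Lambda\ge1$, a *$\Lambda$-climb* of a function $F$ is a piecewise $C^1$ path with

$$\nabla F(y)\cdot\dot y\ \ge\ \Lambda^{-1}|\nabla F(y)|\,|\dot y|. \tag{2}$$

This includes gradient ascent with any uniformly well-conditioned preconditioner, even one chosen adversarially using the whole history and the unmentioned attributes. There is no speed limit.

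**Complete Optimization.** A *$\Lambda$-optimization sequence* is a motion on $[0,\infty)$ in which $y$ is a $\Lambda$-climb of $\tilde U$ and $\tilde U(y(t))\to\sup\tilde U$. An *optimization sequence* is a $\Lambda$-optimization sequence for some finite $\Lambda$. For a single-peaked proxy, gradient ascent provides one from every state.

This robot differs from the robots of [17] in two ways that our results need. First, it climbs according to (2). Second, resources freed by lowering the proxy attributes return to the unmentioned attributes. By contrast, the impact-minimizing robot of [17] freezes those attributes, and its efficient robot never raises them. Increasing proxies remain arbitrarily costly in our model (Proposition 2).

### 2.2 Path Dependence

Let $H_i=\partial_i-\Phi_i\,\nu\cdot\nabla_z$ for $i=1,2$ be the two basic directions of motion. Define the *curvature* $\Omega$ and its derivatives by

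$$\Omega=\Omega_0=[H_1,H_2],\qquad \Omega_{d+1}=[H_1,\Omega_d].$$

These vector fields have only $z$-components.

**Lemma 1.** *Let $\nu_{s_i}$ and $D_q\nu$ denote partial derivatives of $\nu(s,q)$. Put $B=D_q\nu+\nu\nu^\top$ and $W=B\nabla_z\Phi_2+\nu_{s_2}$. Then $B$ is symmetric positive definite, and*

$$\Omega=\Phi_1W-\Phi_2(B\nabla_z\Phi_1+\nu_{s_1}).$$

*For $d\ge1$,*

$$\Omega_d=(\partial_1^{d+1}\Phi)\,W-\Phi_2B\,\nabla_z\partial_1^{d+1}\Phi+R_d. \tag{3}$$

*Here $R_d$ is a smooth function of the point and of derivatives of $\Phi$ of order at most $d+2$, each containing $\partial_1$ at most $d$ times.*

*Proof.* For $\xi\in\mathbb R^n$ let $\bar\xi=(\xi,0)$. Differentiating $\nu$ shows that $B$ is symmetric and

$$\xi^\top B\xi=\frac{(\bar\xi^\top h\bar\xi)(\bar q^\top h\bar q)-(\bar\xi^\top h\bar q)^2}{(\bar q^\top h\bar q)^2}.$$

For $\xi\neq0$ this is positive by Cauchy–Schwarz, since $\bar\xi$ is not parallel to $\bar q$.

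Let $Z=\Phi_2H_1-\Phi_1H_2=\Phi_2\partial_1-\Phi_1\partial_2$. It annihilates $z$ and $\Phi$, and $H_1\Phi_2-H_2\Phi_1=\nu\cdot Zq$. Therefore

$$\Omega=-(\nu\cdot Zq)\nu-Z\nu=-B\,Zq-\Phi_2\nu_{s_1}+\Phi_1\nu_{s_2},$$

which is the first formula.

Finally, $\Omega_{d+1}=\partial_1\Omega_d+[-\Phi_1\nu,\Omega_d]$, where the last bracket differentiates only in $z$. None of $W,B,\Phi_2,\nu_{s_1}$ contains a $\partial_1$-derivative of $\Phi$. Formula (3) follows by induction. ∎

### 2.3 Example: Content Recommendation

As in [17], take the four attributes to be ad revenue $y_1$, engagement quality $y_2$, diversity $z$ and community well-being $s_4$. Let $g$ be the identity and

$$\Phi=y_1+y_2+z+\tfrac12\sin y_1\sin z.$$

The last term makes the price of diversity depend on revenue. Lemma 1 gives $\Omega=-1/8$ at the origin. A small counterclockwise loop of area $A$ in revenue and engagement therefore moves about $A/8$ from diversity to well-being. A clockwise loop does the reverse. Both measured attributes end where they began, and every step has the least possible impact.

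## 3 Fixed Proxies

### 3.1 Encoding Loops in Level Curves

A *disc* is a planar set diffeomorphic to the closed unit disc. Suppose the disc $D'$ lies in the interior of the disc $D$. A *ramp* from $D$ to $D'$ is a smooth function on the closed annulus between them that has no critical points, is constant on each boundary curve, and is larger on the inner one. Ramps exist because the annulus is diffeomorphic to a cylinder.

A *$\Lambda$-crossing* is a $\Lambda$-climb from the outer curve to the inner one. A *chain* is a finite list of ramps, each beginning where the previous one ends. Its crossings are concatenations of crossings of its ramps. A ramp is *flush* if near each boundary curve it equals a constant plus the signed distance to that curve, taken positive inward.

We use three elementary facts.

- By (2), a $\Lambda$-climb along which $F$ rises by $\Delta$ and $|\nabla F|\ge\mu$ has length at most $\Lambda\Delta/\mu$.
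- A smooth change of coordinates on a compact set turns $\Lambda$-climbs into $\Lambda'$-climbs, with $\Lambda'$ independent of $F$.
- Between two nested ellipses with the same center and axes there is an *elliptic ramp* $\tau\in[0,1]$, whose level curves are ellipses with semi-axes linear in $\tau$. If the outer semi-axes are at most $\rho$, the level curves move at speed at most $\rho$. Thus $|\nabla\tau|\ge1/\rho$, and $\Lambda$-crossings have length at most $\Lambda\rho$.

We also use the convergence of Euler's method and its consequence, Trotter's formula. The latter says that the flow of a finite linear combination of smooth vector fields is approximated by finite successions of flows of those fields. The approximation is uniform on compact sets of initial points and times on which the flow exists.

**Lemma 2.**

*(a) For every chain and every $\Lambda$, there is a flush ramp from its first disc to its last whose $\Lambda$-crossings are $2\Lambda$-crossings of the chain.*

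*(b) Let $F_k$ be flush ramps from $D_k$ to $D_{k+1}$ for $k\ge0$. Suppose $D_0$ is round with center $y^*$ and $\bigcap_k D_k=\{y^*\}$. Then there is a single-peaked proxy with peak $y^*$ that equals $-|y-y^*|$ outside $D_0$ and whose gradient on the $k$th annulus is a positive multiple of $\nabla F_k$.*

*Proof.* (a) Near a boundary curve, a ramp of the chain equals a constant plus $\tau f$, where $\tau$ is the signed distance and $f$ is smooth and positive. Choose a smooth $\beta:\mathbb R\to[0,1]$ that is $0$ near $0$, is $1$ for $|\tau|\ge\delta$, and satisfies $|\tau\beta'(\tau)|\le\delta$. This is possible because $\int_0^\delta d\tau/\tau$ diverges. Replace $f$ by $f^{\beta(\tau)}$. The new gradient is

$$f^\beta\big[(1+\tau\beta'\log f)\nabla\tau+\tau\beta\,\nabla\log f\big].$$

For small $\delta$ it is nonzero, and the old and new unit gradients differ by at most $1/(2\Lambda)$. Do this at both ends of every ramp. After adding constants, the modified ramps join smoothly.

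(b) Add constants to the $F_k$ so that they join $-|y-y^*|$ in a smooth function $G$ on $\mathbb R^2\setminus\{y^*\}$. Let $e_k$ be its value on $\partial D_k$. Choose smooth functions $f_k$ as follows.

- $f_0(t)=t$ for $t\le e_0$, and $f_0'$ is positive on $(-\infty,e_1)$ and zero elsewhere.
- For $k\ge1$, $f_k(t)=0$ for $t\le e_{k-1}$, and $f_k'$ is positive on $(e_{k-1},e_{k+1})$ and zero elsewhere.

Each $f_k\circ G$ is constant near $y^*$, so it extends smoothly to the plane. Set $\tilde U=f_0\circ G+\sum_{k\ge1}c_k\,f_k\circ G$, with $c_k>0$ and $c_k\|f_k\circ G\|_{C^k}\le2^{-k}$. This function is smooth. Away from $y^*$, its gradient is a positive multiple of $\nabla G$. ∎

The next lemma forces every climb across a thin annulus to wind around it. The error does not depend on the entry point, on the number of turns, or on $\Lambda$.

**Lemma 3.** *Let $N\ge15$, $\sigma\in\{\pm1\}$ and $\Lambda\ge1$. There is a ramp $G(u,\theta)$ on $[0,N]\times(\mathbb R/2\pi\mathbb Z)$, rising from $u=0$ to $u=N$, with the following property for all small $\eta>0$. In the metric $\eta^2du^2+d\theta^2$, every $\Lambda$-crossing has length at most $3\Lambda N$. With $\theta$ lifted to $\mathbb R$, it satisfies*

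$$|\theta(t)-\theta(0)-\sigma u(t)|\le24\pi\quad\text{for all }t.$$

*Proof.* Choose a smooth $b:[0,N]\to[0,2]$ that vanishes near both ends, equals $2$ on $[5,N-5]$, and has $|b'|\le\frac12$. Put

$$\psi=u-\sigma\theta,\qquad G=u+b(u)\sin\psi.$$

Then $G_u=1+b'\sin\psi+b\cos\psi$, $|G_\theta|\le2$, and $G_u+\sigma G_\theta\ge\frac12$. So $G$ is a ramp, and $|\nabla G|\ge\frac13$ for $\eta\le1$. This gives the length bound.

Where $|G_u|\ge\frac12$ we have $|\nabla G|\ge1/(2\eta)$, so the length traveled there is at most $2\eta\Lambda N$. For small $\eta$, therefore,

$$\int_{\{|G_u|\ge1/2\}}|d\theta|\le0.01. \tag{4}$$

Since $G$ is nondecreasing along the crossing, the levels $G=7$ and $G=N-7$ divide it into three phases. We bound the oscillation of $\psi$ in each.

*First and last phases.* When $\cos\psi\ge0$ we have $G_u\ge\frac12$. Hence $|du|\le2\,dG+4|d\theta|$ and $|d\psi|\le2\,dG+5|d\theta|$. By (4), the variation of $\psi$ at such times is at most $14.05<5\pi$ per phase. In any interval of length $10\pi$, the set where $\cos\psi\ge0$ has measure $5\pi$. So $\psi$ oscillates by less than $10\pi$.

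*Middle phase.* Here $u\in[5,N-5]$. Thus $G=\sigma\theta+f(\psi)$ and $G_u=f'(\psi)$, where $f(\psi)=\psi+2\sin\psi$.

If $\psi$ rose by $4\pi$, it would pass upward through $[5\pi/6,7\pi/6]$ modulo $2\pi$. On that interval $f'<-\frac12$, and $f$ falls by $2-\pi/3$.

If $\psi$ fell by $4\pi$, it would pass downward through $[-\pi/2,\pi/2]$ modulo $2\pi$. On that interval $f'\ge1$, and $f$ falls by $\pi+4$.

In either passage $\theta$ changes by at most $0.01$, by (4). Then $G$ decreases, which is impossible. So $\psi$ oscillates by less than $4\pi$.

Adding the three bounds proves the claim. ∎

We now turn winding into control. Let $(x,v)$ be any smooth coordinates in the $y$-plane on a neighborhood of $[-\ell,\ell]\times\{0\}$. In Lemma 4, climbs are measured in these coordinates, and $\Omega$ is the bracket of the lifts of $\partial_x$ and $\partial_v$. It differs from the earlier $\Omega$ by the nonzero Jacobian of the coordinates.

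Let $\Gamma_{x,v}$ be transport from $(0,0)$ to $(0,v)$ and then to $(x,v)$ along coordinate lines. Put $\zeta=\Gamma_{x,v}^{-1}(z)$ and define the vector fields

$$V_p(\zeta)=\big(D\Gamma_{p,0}(\zeta)\big)^{-1}\,\Omega\big(p,0,\Gamma_{p,0}(\zeta)\big).$$

Thus $V_p$ is the curvature at $(p,0)$, pulled back to the origin.

In the coordinates $(x,v,\zeta)$, the lifts of $\partial_x$ and $\partial_v$ are $\partial_x$ and $\partial_v+a\cdot\nabla_\zeta$ for a smooth function $a$. Their bracket is $\partial_xa$. So motions satisfy

$$\dot\zeta=a(x,v,\zeta)\,\dot v,\qquad\text{where }\ \partial_xa(p,0,\cdot)=V_p. \tag{5}$$

A *plan* is a list $(p_1,t_1),\dots,(p_m,t_m)$ with $|p_i|<\ell$ and $t_i\ne0$. Its trajectories follow $V_{p_1}$ for time $t_1$, then $V_{p_2}$ for time $t_2$, and so on. Let $E_w=\{x^2/\ell^2+v^2/w^2\le1\}$.

**Lemma 4.** *Fix a plan whose trajectories exist from every point of a compact set $K\subset\mathbb R^n$. Let $\Lambda\ge1$ and $0<\varepsilon<1$. There are $c\in(0,\varepsilon)$ and, for every sufficiently small $w$, a chain from $E_w$ to $cE_w$ with the following property. Along any motion over a $\Lambda$-crossing with $\zeta(0)\in K$, the variable $\zeta$ stays within $\varepsilon$ of the plan's trajectory from $\zeta(0)$, and it ends within $\varepsilon$ of that trajectory's endpoint.*

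*Proof.* **Step 1: Nested discs.** Use stretched coordinates $(x,\hat v)$ with $v=w\hat v$. In them $E_w$ is a fixed disc $D_0$. Let $I$ be a segment of the $x$-axis in its interior that contains $0$ and all the $p_i$.

Choose discs $D_1,\dots,D_m$, each lying in the interior of the previous one and containing $I$ in its own interior. Take $D_i$ to be a tiny round disc about $(p_i,0)$ together with a much thinner neighborhood of $I$, with corners rounded. Nearly all its area is then near $(p_i,0)$. So the average

$$\bar V_i=\frac1{|D_i|}\iint_{D_i}V_x\,dx\,d\hat v$$

can be made as close to $V_{p_i}$ as we like on a given compact set. Make these so close that replacing every $V_{p_i}$ by $\bar V_i$ moves the trajectories from $K$ by less than $\varepsilon/2$.

Choose $c<\varepsilon$ so that $D_{m+1}=cD_0$ lies in the interior of $D_m$. For $0\le i\le m$, fix a ramp $F_i$ from $D_i$ to $D_{i+1}$ that vanishes on $\partial D_i$. None of these choices depends on $w$.

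Let $K'$ be the closed unit neighborhood of all the modified trajectories. The estimates below are uniform over crossings as long as $\zeta\in K'$.

**Step 2: The ramps $F_i$ barely move $\zeta$.** For $w\le1$, passing from $(x,\hat v)$ to $(x,v)$ can only increase $|\nabla F_i|$. Hence $\Lambda$-climbs of $F_i$ have length $O(1)$, independently of $w$. Since $|v|\le w$, integrating (5) by parts shows that the change in $\zeta$ along any such climb is

$$[\,va\,]-\int v\,da=O(w).$$

**Step 3: Circling $\partial D_i$ follows $\bar V_i$.** For $1\le i\le m$, parametrize $\partial D_i$ counterclockwise by $\theta\in\mathbb R/2\pi\mathbb Z$. Motion along this curve obeys

$$\frac{d\zeta}{d\theta}=w\,a\big(x(\theta),w\hat v(\theta),\zeta\big)\,\hat v'(\theta). \tag{6}$$

A partial turn moves $\zeta$ by $O(w)$. By Green's theorem and (5), a full turn in direction $\sigma=\operatorname{sign}t_i$, from any starting angle, sends $\zeta$ to

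$$\zeta+\sigma w\oint a(x,0,\zeta)\,d\hat v+O(w^2)=\zeta+\sigma w|D_i|\,\bar V_i(\zeta)+O(w^2).$$

This is a step of Euler's method. Put $N=2\pi|t_i|/(w|D_i|)$, which exceeds $15$ for small $w$. For $u\in[0,N]$, turning through any angle within $24\pi$ of $\sigma u$ therefore gives the flow of $\bar V_i$ for time $t_iu/N$, up to an error $O(w)$.

**Step 4: Forcing the turns.** Fix $w$. Near $\partial D_i$ use coordinates $(r,\theta)$, where $r=F_i$ and $\theta$ is extended smoothly. On the collar $0\le r\le\eta N$, replace $F_i$ by the ramp $G(r/\eta,\theta)$ of Lemma 3. Keep $F_i$ as the next ramp on the rest of its annulus.

A $\Lambda$-crossing of the collar is a $\Lambda'$-crossing for the metric $dr^2+d\theta^2$, where $\Lambda'$ depends on $w$ but not on $\eta$. So Lemma 3 applies once $\eta$ is small.

In the collar, write (5) as $\dot\zeta=a_1(r,\theta,\zeta)\dot\theta+a_2(r,\theta,\zeta)\dot r$. Then $\tilde\zeta=\zeta-ra_2$ satisfies

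$$\frac{d\tilde\zeta}{dt}=a_1(0,\theta,\tilde\zeta)\,\dot\theta+O_w(\eta)\,(|\dot\theta|+|\dot r|).$$

The function $a_1(0,\cdot,\cdot)$ is the right side of (6), and the crossing has length at most $3\Lambda'N$. By Gronwall's inequality, $\zeta(t)$ is within $O_w(\eta)$ of the solution of (6) with the same entry value, evaluated at $\theta(t)$. Choose $\eta$ so that this error is at most $w$. By Lemma 3 and Step 3, every crossing of the collar follows $\bar V_i$ for time $t_i$, with error $O(w)$ throughout.

The resulting chain has $2m+1$ ramps, and $m$ does not depend on $w$. The total error is therefore $O(w)$. For small $w$ it is below $\varepsilon/2$, which also shows that $\zeta$ never leaves $K'$. ∎

### 3.2 Replacing Interaction

Call a state *reachable* from $s^{(0)}$ if some motion joins them. Every state produced by any schedule of proxies on $y$ is reachable, however adaptive the schedule is.

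**Theorem 1.** *Fix any world and impact measure, and let $s^*$ be reachable from $s^{(0)}$. For every $\varepsilon>0$ and $\Lambda\ge1$, there is a single-peaked proxy such that every $\Lambda$-optimization sequence from $s^{(0)}$ converges to a state within $\varepsilon$ of $s^*$.*

*Proof.* By extending the given motion slightly, we may assume $y^*\ne y^{(0)}$. Put the origin at $y^*$.

**Step 1: From the motion to curvature flows.** Let $P_y$ be transport along the segment from $0$ to $y$. Put $\xi=P_y^{-1}(z)$, and let $\hat\Omega_y$ be the pullback of $\Omega(y,\cdot)$ by $P_y$.

In polar coordinates, the lifts of $\partial_r$ and $\partial_\theta$ are $\partial_r$ and $\partial_\theta+\hat a\cdot\nabla_\xi$. Here $\hat a=0$ at $r=0$, and taking the bracket gives $\partial_r\hat a=r\hat\Omega_y$. So motions satisfy

$$\dot\xi=(y_1\dot y_2-y_2\dot y_1)\int_0^1\tau\,\hat\Omega_{\tau y}(\xi)\,d\tau. \tag{7}$$

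The given motion carries $\xi^{(0)}$ to $z^*$. Approximate the integral by a Riemann sum, freeze $y$ and $\dot y$ on short time intervals, and apply Trotter's formula. We obtain a finite succession of flows of fields $\hat\Omega_{q_1},\dots,\hat\Omega_{q_m}$, with $q_i\in\mathbb R^2$, that carries $\xi^{(0)}$ to within $\varepsilon/4$ of $z^*$. After a small perturbation, $y^{(0)},q_1,\dots,q_m$ are nonzero and lie on distinct rays.

**Step 2: From these flows to a plan.** Let $\theta_0$ be the angle of $y^{(0)}$. For small $\delta>0$, choose a smooth polar graph $r=R(\theta)$ on $[\theta_0-2\pi+\delta,\theta_0]$ with these properties.

- $R$ vanishes at the left endpoint, with positive derivative, and is positive elsewhere.
- The graph passes through every $q_i$ and ends at $y^{(0)}$.
- $R$ is bounded independently of $\delta$, and $R\le\delta$ except within $\delta$ of the angles of these points.

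This is a smooth embedded arc from $0$ to $y^{(0)}$, and $\int R^2d\theta=O(\delta)$. Apply (7) and its variational equation. As $\delta\to0$, transport along the arc from $0$ to any $y\in\{y^{(0)},q_1,\dots,q_m\}$ tends to $P_y$ in $C^1$ on compact sets. Fix $\delta$ so small that the conclusion of Step 1 holds, with error $\varepsilon/2$, when transport along the arc replaces $P$.

Extend the arc slightly at both ends. Choose tubular coordinates $(x,v)$ on a neighborhood of $[-1,1]\times\{0\}$, with the arc on the $x$-axis, $y^*=(0,0)$ and $y^{(0)}=(1,0)$. If $q_i=(p_i,0)$, the curvature pulled back from $q_i$ along the arc is a nonzero multiple of $V_{p_i}$. After rescaling times, we have a plan that carries $\zeta^{(0)}$ to within $\varepsilon/2$ of $z^*$.

**Step 3: The proxy.** Near the arc, Euclidean $2\Lambda$-climbs are $\Lambda'$-climbs in these coordinates. Apply Lemma 4 with $\ell=1$, $K=\{\zeta^{(0)}\}$, constant $\Lambda'$ and a small tolerance $\varepsilon'$. Note that $y^{(0)}\in\partial E_w$.

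Precede the resulting chain by any ramp from a large round disc about $y^*$. Follow it by elliptic ramps from $2^{-j}cE_w$ to $2^{-j-1}cE_w$ for all $j\ge0$. Apply Lemma 2(a) to each of these pieces, and then Lemma 2(b).

Every $\Lambda$-optimization sequence from $s^{(0)}$ reaches $cE_w$ with $|\zeta-z^*|\le\varepsilon/2+\varepsilon'$. There $|z-\zeta|=O(c)$, and the remaining path has length $O(c)$. The implied constants do not depend on $\varepsilon'$ or $w$, and $c<\varepsilon'$. So the sequence converges, and for small $\varepsilon'$ its limit is within $\varepsilon$ of $s^*$. ∎

For each $\Lambda$, the supremum of the limiting utilities that a fixed proxy can guarantee is thus exactly the supremum of $U$ over reachable states. No interaction on the same two attributes can exceed it.

### 3.3 Alignment from Unknown Initial States

Theorem 1 needs the initial values of the unmentioned attributes, which the human may be unable to measure. It also needs $\Lambda$, and it is only approximate. In a generic world, all three restrictions can be removed.

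For $y^*\in\mathbb R^2$, define the fields $V_p$ using the coordinates $(x,v)=y-y^*$. Call a world *focusing* if, for every $y^*\in\mathbb R^2$, $z_0\in\mathbb Q^n$ and integer $j\ge1$, some finite linear combination $X$ of the fields $V_p$ with $|p|<1/j$ satisfies

$$X(z)\cdot(z-z_0)<0\qquad\text{whenever }\ 1/j\le|z-z_0|\le j. \tag{8}$$

**Theorem 2.** *In a focusing world, let $s^*=(y^*,z^*)$ be any state and let $\rho>0$. There is a single-peaked proxy with peak $y^*$, equal to $-|y-y^*|$ for $|y-y^*|\ge\rho$, such that every optimization sequence with $y^{(0)}\ne y^*$ converges to $s^*$.*

*Proof.* Take $y^*=0$. We construct flush ramps $F_k$, $k\ge1$, between round discs about $0$ of radii $\rho_k$ and $\rho_{k+1}$. Here $\rho_1=\min(\rho,1)$ and $\rho_k\le k^{-2}$.

Suppose $F_1,\dots,F_{k-1}$ are built. Together with $-|y|$, they define a function without critical points on $\{|y|\ge\rho_k\}$. Its $k$-climbs that start in $\{|y|\le k\}$ have uniformly bounded length. Hence there is $M_k$ such that a motion over such a climb, with $|z^{(0)}|\le k$, has $|z-z^*|\le M_k$ on reaching the circle $|y|=\rho_k$.

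Choose $z_0\in\mathbb Q^n$ within $1/k$ of $z^*$ and an integer $j>\max(M_k+5\alpha,\,1/\rho_k)$. Take $X$ as in (8), and let $K$ be the closed ball of radius $j$ about $z_0$. By (8), the flow of $X$ exists on $K$ for all positive times. It never increases $\max(|z-z_0|,1/k)$, and in finite time it brings all of $K$ within $1/k$ of $z_0$. By Trotter's formula, a plan with $\ell=1/j$ reproduces these trajectories to within $1/k$.

Apply Lemma 4 to this plan, with constant $2k$, tolerance $1/(2k)$ and $w<\rho_k$. Precede the resulting chain by the elliptic ramp from the disc of radius $\rho_k$ to $E_w$. Follow it by the elliptic ramp from $cE_w$ to a round disc of small radius $\rho_{k+1}\le(k+1)^{-2}$. Let $F_k$ be the flush ramp that Lemma 2(a) gives for this chain and $\Lambda=k$.

Consider a motion over a $k$-crossing of $F_k$ that enters at $z^{\rm in}$, with $|z^{\rm in}-z^*|\le M_k$. Each of the two elliptic ramps moves $z$ by at most $2k\rho_k\alpha\le2\alpha/k$. On $E_w$ we have $|z-\zeta|\le2\alpha\rho_k\le2\alpha/k$. On reaching $E_w$, therefore,

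$$|\zeta-z_0|\le|z^{\rm in}-z^*|+5\alpha/k\le j.$$

So Lemma 4 applies, and it gives

$$|z-z^*|\le|z^{\rm in}-z^*|+\frac{12\alpha}{k}\ \text{ throughout},\qquad |z-z^*|\le\frac{8\alpha}{k}\ \text{ on exit}. \tag{9}$$

Let $\tilde U$ be the proxy that Lemma 2(b) assembles from the $F_k$. Take any $\Lambda$-optimization sequence with $y^{(0)}\ne0$. For all large $k$,

$$\Lambda\le k,\qquad \rho_k<|y^{(0)}|\le k,\qquad |z^{(0)}|\le k.$$

Optimization is complete, so the sequence crosses every such annulus, and (9) holds on each. Combining the exit bound for one annulus with the first bound for the next gives $|z-z^*|=O(1/k)$ throughout the $k$th crossing. Hence the sequence converges to $s^*$. ∎

The exception $y^{(0)}=y^*$ is unavoidable, because a robot at the peak does not move. It remains to show that the hypothesis is generic.

**Proposition 1.** *For every impact measure and every $\kappa>1$, focusing worlds are generic in $\mathcal W_\kappa$. They are also generic among the convex worlds in $\mathcal W_\kappa$.*

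*Proof.* Let $O(z_0,j)$ be the set of worlds in which (8) can be met for every $|y^*|\le j$. Condition (8) becomes stronger as $j$ grows. So the intersection of these countably many sets consists of focusing worlds. We show that each set is open and dense.

**Openness.** The vector $V_p(z)$ depends continuously on $(\Phi,y^*,z)$, and (8) is a strict inequality on a compact set. A combination that works for $(\Phi,y^*)$ therefore works for all nearby pairs. Compactness of $\{|y^*|\le j\}$ gives openness.

**Density.** Fix a world $\Phi$ and a neighborhood of it. The neighborhood may be taken to restrict only derivatives of order less than some $d\ge3$.

First mix $\Phi$, with small weight, with the world

$$\sum_{i<L}s_i+\gamma\sqrt{1+|y|^2+|z|^2},\qquad 0<\gamma<1-1/\kappa.$$

We may then assume that the bounds on $\Phi_i$ are strict and, in the convex case, that the Hessian is positive definite. Both properties survive $C^2$-small perturbations with a fixed compact support.

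Since $\Phi_2B$ is positive definite, we can choose $\lambda$ so large that

$$Y=W+2\lambda\,\Phi_2B\,(z-z_0)$$

satisfies $Y\cdot(z-z_0)>0$ for $|y|\le j+1$ and $1/j\le|z-z_0|\le j$. Let $\varphi(z)=e^{-\lambda|z-z_0|^2}$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near $Q=\{|y|\le j+1,\ |z-z_0|\le j+1\}$. Define

$$\Phi^\omega=\Phi+\omega^{-d}\sin(\omega y_1)\,\chi\,\varphi.$$

As $\omega\to\infty$, we have $\Phi^\omega\to\Phi$ in $C^{d-1}$, so $\Phi^\omega$ eventually lies in the given neighborhood. Every derivative of $\Phi^\omega$ containing $\partial_1$ at most $d$ times stays bounded on $Q$. By (3), uniformly on $Q$,

$$\omega^{-1}\Omega_d^{\omega}=\sin^{(d+1)}(\omega y_1)\,\varphi\,Y+o(1).$$

Given $|y^*|\le j$, choose $|p|\le2\pi/\omega$ with $\sin^{(d+1)}(\omega(y_1^*+p))=-1$. Since $\Omega_d$ is the $d$th Lie derivative of $\Omega$ along $H_1$, the field $\partial_p^dV_p^\omega$ is the pullback of $\Omega_d^\omega$ by $\Gamma^\omega_{p,0}$. This transport tends to the identity in $C^1$ on compact sets, uniformly in $y^*$, because $p\to0$ and $\Phi^\omega$ is locally bounded in $C^2$.

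For large $\omega$, therefore, $|p|<1/j$ and $\partial_p^dV^\omega_p$ satisfies (8), for all $|y^*|\le j$ at once. A sufficiently fine $d$th difference quotient in $p$ satisfies (8) as well, and it is a finite linear combination of the required kind. Hence $\Phi^\omega\in O(z_0,j)$. ∎

Taking $s^*$ to maximize $U$ gives our main conclusion. In a generic world, one fixed proxy on two attributes brings every optimization sequence that starts off its peak to the human optimum, however large $L$ is.

Theorem 2 also has a negative reading. By (K), there are states over the same $y^*$ with utility below any given $u$. So there are two proxies with the same peak, identical outside an arbitrarily small disc, with very different outcomes. From every start off the peak, one leads to the optimum and the other leads below $u$.

### 3.4 Limits of the Result

**Proposition 2.** *The conclusion of Theorem 2 is impossible in each of the following cases.*

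1. *The proxy uses only $s_1$, and the robot minimizes impact on all the other attributes. Then, even with interaction, a given state can be approached only from a single curve of initial states.*
2. *The world splits as $\Phi=A(y)+A'(z)$, and $g$ does not depend on $y$. Then a given state can be approached only from a two-dimensional surface of initial states.*
3. *The proxy is single-peaked and real-analytic near its peak.*
4. *The proxy is strictly increasing. Then $U\to-\infty$ along every optimization sequence.*

*Proof.* 1. The analogue of (1) is an ordinary differential equation with independent variable $s_1$. Every motion stays on the graph of one solution. These graphs are closed and disjoint.

2. Here $\dot s_{\mathcal K}$ is $\frac{d}{dt}A(y)$ times a bounded smooth vector field depending only on $s_{\mathcal K}$. So $s_{\mathcal K}$ is determined by $A(y)$ and the initial state. Motions stay on closed, disjoint graphs over the $y$-plane.

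3. Łojasiewicz's inequality (see [1]) gives $|\nabla\tilde U|\ge c\,(\tilde U(y^*)-\tilde U)^\beta$ near $y^*$, for some $c>0$ and $\beta<1$. A gradient trajectory that starts near $y^*$ therefore has length at most

$$\frac{(\tilde U(y^*)-\tilde U(y^{(0)}))^{1-\beta}}{c(1-\beta)}.$$

This tends to $0$ as $y^{(0)}\to y^*$. Since $|\dot z|\le\alpha|\dot y|$, such a trajectory cannot carry a fixed $z^{(0)}\ne z^*$ to $z^*$.

4. The supremum of $\tilde U$ is not attained, so $y$ eventually leaves every compact set. Now apply (K). ∎

Two attributes is thus the exact threshold. Part 2 also shows why the effect is easy to miss. With Euclidean impact it is absent from additively separable worlds, and the explicit examples in [17] are separable.

## 4 Interactive Proxies

The proxies of Section 3 are intricate, and building them requires knowledge of $\Phi$ and $g$. We now consider a human who lacks this knowledge and uses only quadratic proxies. A finite-order condition on the world is enough here, and it holds almost everywhere.

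### 4.1 Steerable Worlds

Call a world *steerable* if $\Omega_1,\dots,\Omega_{2n+2}$ span $\mathbb R^n$ at every state.

**Proposition 3.** *Fix any impact measure and any world $\Phi$. For Lebesgue-almost every sufficiently small polynomial $P(y,z)$ of degree at most $2n+4$, the world $\Phi+e^{-|y|^2-|z|^2}P$ is steerable.*

*In a steerable world, for any convex open $O\subset\mathbb R^2$, any two states over $O$ are joined by a motion whose $y$-path is a polygon in $O$.*

*Proof.* Small $P$ keeps the first derivatives between positive constants. Consider the smooth map from $(P,y,z)$ to the matrix $(\Omega_1,\dots,\Omega_{2n+2})$ of the perturbed world.

At a given point, varying $P$ varies all derivatives of order at most $2n+4$ independently. Vary only the vectors $\nabla_z\partial_1^{d+1}\Phi$ for $1\le d\le2n+2$. By (3), the resulting Jacobian is block triangular, with invertible diagonal blocks $-\Phi_2B$. So the map is a submersion.

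The $n\times(2n+2)$ matrices of rank less than $n$ form finitely many submanifolds, each of codimension at least $n+3$. The point $(y,z)$ has only $n+2$ coordinates. The preimages of these submanifolds therefore have smaller dimension than the space of polynomials, and they project to a null set in it.

The Chow–Rashevskii theorem [5] states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many of their integral curves, run forward or backward. Apply it to $H_1,H_2$ on $O\times\mathbb R^n$. ∎

We use "almost every world" in this sense. By Theorem 1, in almost every world a fixed proxy on two attributes gets arbitrarily close to the optimum, given the initial state and $\Lambda$.

### 4.2 Random Revisions

In each round, the human now names a *setpoint* $\hat y$ and supplies the proxy $-|y-\hat y|^2$. The robot follows the gradient direction ($\Lambda=1$) and reaches $\hat y$, along a straight line, before the next round.

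**Theorem 3.** *In a steerable world satisfying (K), the following hold from every initial state.*

1. *Suppose the setpoints are independent and uniform on a fixed open round disc, however small. Then $\liminf_t U(s^{(t)})=-\infty$ almost surely.*
2. *Suppose the human proceeds in independent episodes. In each, they issue a geometrically distributed number of independent standard Gaussian setpoints. If the resulting state is no better than the one at the start of the episode, they issue setpoints that retrace the path. Then utility at the ends of episodes is nondecreasing and converges almost surely to $\max_{\mathcal S}U$.*

*Proof.* Let $O$ be the disc in part 1 and the whole plane in part 2. Let $Z$ be a compact set of states, and let $Y$ be an open set of states that contains a state over $O$.

By Proposition 3, from each $s\in Z$ some nonempty finite list of setpoints in $O$ leads to $Y$. The final state depends continuously on $s$ and on the setpoints, so all nearby lists work from all nearby states. By compactness, there are $m_0$ and $\delta>0$ with the following property. From every $s\in Z$, for some $m\le m_0$, a list of $m$ random setpoints leads to $Y$ with probability at least $\delta$.

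For part 1, take $Z=\{U\ge u\}$ and let $Y$ be its complement. Since $Z$ is compact and $z$ ranges over $\mathbb R^n$, the set $Y$ contains states over $O$. From any time on, the probability of remaining in $Z$ for $km_0$ further rounds is at most $(1-\delta)^k$. So almost surely $U<u$ infinitely often, for every integer $u$.

For part 2, retracing a path inverts its transport. A rejected episode therefore restores *all* the attributes, and every episode starts in the compact set $Z=\{U\ge U(s^{(0)})\}$. Take $Y=\{U>\max U-\varepsilon\}$. Conditionally on the past, each episode ends in $Y$ with probability bounded away from zero. Once one does, all later ones do. Let $\varepsilon\to0$ along a sequence. ∎

In part 1, every proxy is concave, consecutive proxies are nearly identical, and every step has least impact. After the first round, the measured attributes never leave a tiny disc. Utility still has no lower bound, and for every impact measure this happens in almost every world.

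In part 2, the human needs no model of the world and no measurement of the unmentioned attributes. Observing $y$ and comparing two states is enough. The theorem gives no rate of convergence, and no bound on utility during an episode.

## 5 Conclusion and Further Work

For a robot that climbs incrementally and reallocates resources with least impact, the number of attributes in an objective generically does not limit what the objective can achieve, once that number is at least two. One fixed smooth proxy then brings every attribute to its optimal value from every start off the peak. For a human who knows the world, the initial state and the robot's parameters, interaction on those attributes adds nothing to the attainable utility. Without that knowledge, interaction can substitute for it, although unfiltered revisions can be arbitrarily costly.

Theorem 2 is an existence result. Its proxies are not analytic, and they may force very long paths through states of low utility. We do not know how long those paths must be for a given accuracy, or how the results change for robots that take steps of fixed size. We also leave open whether the conclusion of Theorem 2 holds in almost every world, in the sense of Proposition 3.

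## Broader Impact

In this model, knowing which attributes a reward mentions, where it is maximized, and all its values outside a tiny region can reveal nothing about where optimization ends. Stable metrics and minimal per-step impact also fail to rule out large cumulative side effects. Audits should therefore examine optimization paths, and should check neglected attributes against a fixed baseline as well as against the previous step.
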